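# ORTHONORMAL SAMPLING BIWAVELETS OF ANY FINITE SMOOTHNESS AND SIGNAL DENOISING

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* Observations are usually prefiltered before a multiwavelet transform, and the usual prefilters turn white noise into nonstationary correlated noise. This article shows that the prefilter can be dropped at every finite level of smoothness. For each $s$ we construct a real dyadic biwavelet that is orthonormal, interpolating, $s$ times continuously differentiable, and supported on an interval of length $O(s)$. Its scaling coefficients are the normalized samples themselves. No continuous compactly supported orthonormal dyadic uniwavelet has this property. We also show that every real orthonormal multiwavelet of multiplicity at least two, supported in $[-N,N]$ and of approximation order $p$, has an orthogonal prefilter of length $O(N+p)$ and of the largest possible order $2p$. In both cases white noise stays exactly white. An application to denoising a periodic signal and recovering its derivatives is given.

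*Key words and phrases.* Cardinal scaling functions, colored noise, derivative estimation, paraunitary filter, prefilter, sampling theorem, subdivision.

## 1. Introduction

Efromovich (2001) asks whether multiwavelets are worth a statistician's effort. The first obstacle that he names is the prefilter. A multiwavelet transform needs several input streams, and the filter that creates them typically makes the errors in the empirical coefficients correlated and nonstationary. His remedy is an estimator that learns the variances of these errors by simulation.

Is the obstacle intrinsic? Could a smooth multiwavelet be better suited to sampled data than a uniwavelet?

An ideal basis for equidistant regression would have four properties.

- It is orthonormal, so that white noise stays white.
- It has compact support, so that the transform is fast and local.
- It is as smooth as required, so that an estimate can be differentiated.
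- It is interpolating, so that the samples are exactly the scaling coefficients and no prefilter is needed.

Shannon's basis lacks only compact support, and Daubechies' bases lack only interpolation. Among dyadic uniwavelets, the first, second and fourth properties force the Haar basis (Xia and Zhang 1993).

Selesnick (1999) discovered that biwavelets escape this restriction and found continuously differentiable examples. The structure of such biwavelets was described by Zhou (2002), and further examples appear in Koch (2005) and Han, Kwon and Zhuang (2009). These are individual filters of low regularity. To our knowledge it has remained unknown whether the smoothness can be arbitrarily high.

Our main result, Theorem 1, shows that all four properties can be had with two scaling functions. Moreover, the support grows only linearly with the smoothness, as in Daubechies' theorem. The natural approach is to approximate Shannon's interpolation filter, but this is impossible because that filter has the wrong determinant. Our construction instead creates aliasing on purpose in one frequency band and handles it coherently at the next scale.

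Theorem 2 concerns a multiwavelet that has already been chosen, for example for its symmetry. If it is orthonormal and compactly supported, then a short prefilter exists that is exactly orthogonal and has the highest order compatible with orthogonality. Theorem 3 records the consequences for denoising.

Section 2 reviews transforms and prefilters. Section 3 presents the sampling biwavelets, Section 4 the orthogonal prefilters, and Section 5 the statistical application. All proofs are collected in the Appendix.

## 2. Review of Known Transforms and Prefilters

An *orthonormal multiwavelet* of multiplicity $r$ is a pair of real, compactly supported, $r$-dimensional vector-functions $\Phi,\Psi$ with the following properties. Put $\Phi_{j,k}(t)=2^{j/2}\Phi(2^jt-k)$, and define $\Psi_{j,k}$ in the same way. The components of $\Phi_{j,k}$, $k\in\mathbb Z$, form an orthonormal basis of a space $V_j$. These spaces are nested, and their union is dense in $L_2(\mathbb R)$. The components of $\Psi_{j,k}$, $k\in\mathbb Z$, form an orthonormal basis of $V_{j+1}\ominus V_j$. The cases $r=1$ and $r=2$ are called uniwavelets and biwavelets.

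The *approximation order* is the largest $p$ such that

$$\Pi f(t)=\sum_k\Big(\int f\,\Phi_{0,k}\Big)^T\Phi_{0,k}(t)$$

equals $f(t)$ for all polynomials $f$ of degree less than $p$.

A *filter* of degree at most $d$ is a scalar, vector or matrix trigonometric polynomial $P(\omega)=\sum_{|j|\le d}P_je^{ij\omega}$ with real coefficients. An $r\times r$ filter acts on a sequence cut into blocks $\mathbf x_k=(x_{rk},\dots,x_{rk+r-1})^T$ by the rule $(P\mathbf x)_k=\sum_jP_j\mathbf x_{k+j}$. It is *orthogonal* (paraunitary) if $P(\omega)$ is unitary for all real $\omega$. These are exactly the square filters that preserve white noise.

A *prefilter of order* $m$ is an $r\times r$ filter that maps the sequence $r^{-1/2}f(l/r)$, $l\in\mathbb Z$, to the blocks $\int f\,\Phi_{0,k}$, for every polynomial $f$ of degree less than $m$. Set

$$F(\omega)=\int e^{i\omega t}\Phi(t)\,dt,\qquad \Gamma(\omega)=r^{-1/2}\big(1,e^{i\omega/r},\dots,e^{i\omega(r-1)/r}\big)^T .$$

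Substituting $f(t)=e^{i\omega t}$ and differentiating at $\omega=0$, we see that $P$ has order $m$ if and only if

$$P(\omega)\Gamma(\omega)=F(\omega)+O(\omega^m),\qquad \omega\to0. \tag{2.1}$$

Prefilter design goes back to Xia *et al* (1996). Hardin and Roach (1998) constructed orthogonal prefilters that preserve approximation orders up to two. Selesnick (1998) studied the balanced multiwavelets of Lebrun and Vetterli, which treat sampled polynomials properly without a prefilter. Han and Lu (2020) obtain balancing of any order by a finite change of basis that has a finite inverse but need not be orthogonal. Lawton (2004) studied approximation by unitary trigonometric polynomials with prescribed derivatives.

We use two ideas from the literature. One is to split a unitary matrix function into rotations and approximate each separately; see Oswald and Shingel (2009). The other is that regularity is governed by orbits of the doubling map; see Daubechies (1992, ch. 7).

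## 3. Sampling Biwavelets

THEOREM 1. *There is an absolute constant $C$ such that for every integer $s\ge1$ there exists an orthonormal biwavelet with the following properties.*

*(a) $\Phi$ and $\Psi$ are $s$ times continuously differentiable and vanish outside $[-Cs,Cs]$. The approximation order is at least $s+1$.*

*(b) $\Phi(0)=(\sqrt2,0)^T$, $\Phi(1/2)=(0,\sqrt2)^T$, and $\Phi(l/2)=0$ for all other integers $l$.*

Part (b) is a sampling theorem with compactly supported kernels. For $n=2^{J+1}$ and every $g\in V_J$ it gives

$$\int g\,\Phi_{J,k}=n^{-1/2}\Big(g\Big(\frac{2k}n\Big),\,g\Big(\frac{2k+1}n\Big)\Big)^T,\qquad \int g^2=\frac1n\sum_l g^2(l/n). \tag{3.1}$$

In particular, the identity is a prefilter whose order is at least the approximation order.

The multiplicity two is the smallest possible, by the theorem of Xia and Zhang. The order of the support length is also optimal. If $\Phi$ is supported on an interval of length $N$, then on some subinterval at most $2(N+1)$ shifted scaling functions are nonzero. To reproduce polynomials of degree $s$ we therefore need $2(N+1)\ge s+1$.

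The whole transform is described by one $2\times2$ orthogonal filter $U$, which predicts the values at midpoints from the values on a grid. One step of the transform splits a sequence $y$ into its even and odd subsequences and returns the scaling and wavelet coefficients

$$2^{-1/2}(y_{\rm even}+U^Ty_{\rm odd}),\qquad 2^{-1/2}(y_{\rm even}-U^Ty_{\rm odd}).$$

A reduction of this kind is already in Selesnick (1999) and Zhou (2002). The problem is to choose $U$.

Let us explain the difficulty and the idea. Ideally $U$ would multiply the frequency $\xi$ by $e^{i\xi/2}$. A $2\times2$ filter treats the frequencies $\omega/2$ and $\omega/2-\pi$ together, where $0<\omega<\pi$, so the ideal determinant is $e^{i(\omega-\pi)/2}$. But the determinant of an orthogonal filter is $\pm e^{ik\omega}$ with an integer $k$. Thus the ideal filter cannot be uniformly approximated on any interval, and one direction in each pair of frequencies must be given up.

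If the higher frequency is always given up, then energy near $\pm2\pi/3$ survives every refinement. Near that point we therefore give up the *lower* frequency. This creates a mixture of two frequencies at the next scale. The mixture has a known direction, and the determinant does not prevent $U$ from acting ideally on a single direction. After boundedly many refinements, all the energy moves toward zero frequency.

## 4. Orthogonal Prefilters

THEOREM 2. *Consider an orthonormal multiwavelet of multiplicity $r\ge2$ and approximation order $p\ge1$, with $\Phi$ supported in $[-N,N]$. It has an orthogonal prefilter of order $2p$ and degree at most $C(N+p)$, which can be applied with at most $Cp$ arithmetic operations per observation. The constant $C$ is absolute. No orthogonal prefilter has order $2p+1$.*

The main content is the linear bound on the length, which does not follow from qualitative approximation results such as those of Lawton (2004). The assumption $r\ge2$ is needed because a scalar orthogonal filter is a shift, up to sign. A uniwavelet can, however, be regarded as a biwavelet by pairing neighboring shifts. Thus Theorem 2 also provides orthogonal prefilters of period two for Daubechies' wavelets.

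## 5. Denoising and Recovery of Derivatives

Consider the regression model

$$Y_l=f(l/n)+\sigma\epsilon_l,\qquad l=0,\dots,n-1,\quad n=r2^J, \tag{5.1}$$

where $f$ has period one. As in Efromovich (2001), the basis is periodized on $[0,1]$. Let $\mathcal P$ and $\mathcal M$ be the matrices of the periodized prefilter and multiwavelet transform. The vector of empirical coefficients is $\tilde W=n^{-1/2}\mathcal M\mathcal P\mathbf Y$.

ASSUMPTION 1. The multiwavelet is orthonormal, has approximation order $p$, and belongs to $C^s$. The prefilter is orthogonal and has order at least $p$.

This assumption holds for the biwavelets of Theorem 1 with no prefilter. By Theorem 2 it can be met for every orthonormal $C^s$ multiwavelet with $r\ge2$.

Divide the coefficients of each scale $0\le j<J$ into blocks of at least $\min(r2^j,j^2)$ elements. Keep the coarsest scaling coefficients unchanged, and multiply a block $\tilde W_B$ of length $d_B$ by the Efromovich–Pinsker weight

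$$\Big(1-\frac{d_B\sigma^2/n}{\|\tilde W_B\|^2}\Big)\,I\big(\|\tilde W_B\|^2>16\,d_B\sigma^2/n\big). \tag{5.2}$$

Let $\hat f$ be the function with the resulting coefficients. Denote by $\mathcal H(\alpha,Q)$ the class of periodic functions with $|f^{(k)}(t)-f^{(k)}(u)|\le Q|t-u|^{\alpha-k}$, where $k=\lceil\alpha\rceil-1$.

THEOREM 3. *Consider model (5.1) under Assumption 1.*

*(a) If the errors are uncorrelated with mean zero and variance one, then the covariance matrix of $\tilde W$ is $\sigma^2/n$ times the identity. For the biwavelets of Theorem 1 with no prefilter, $E\{\tilde W\}$ is exactly the coefficient vector of the function in $V_J$ that interpolates $f$ at the design points.*

*(b) Let the errors be independent standard normal, and let $\sigma$ be known with $0<\sigma^2\le n$. Then for all $0<\alpha\le p$ and all integers $0\le\nu<\min(\alpha,s)$,*

$$\sup_{f\in\mathcal H(\alpha,Q)}E\Big\{\int_0^1(\hat f^{(\nu)}-f^{(\nu)})^2\Big\}\le C\Big[(\sigma^2/n)^{2(\alpha-\nu)/(2\alpha+1)}+n^{-2(\alpha-\nu)}\Big],$$

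*where $C$ does not depend on $n$ or $\sigma$.*

The rates in (b) are the classical ones, and the block argument is standard; see Cai (1999) and Efromovich (2001). What changes is that there are no variances to learn and no correlations to control, at any sample size.

## Conclusion

For orthonormal multiwavelets, colored noise can always be avoided. Biwavelets also do something that no dyadic uniwavelet can: they combine an exact sampling theorem with orthonormality, compact support and any prescribed finite smoothness.

The constants in our constructions are large, and we do not claim that the resulting filters are the shortest ones. The sampling biwavelets are not symmetric, which is unavoidable by Zhou (2002). Biorthogonal families and boundary corrections for nonperiodic signals are not treated here.

## Appendix

For an analytic vector-function put $g^\#(\omega)=\overline{g(\bar\omega)}^{\,T}$, so that $g^\#g=\|g\|^2$ on the real line. Call $g$ *conjugate symmetric* if $g(-\bar\omega)=\overline{g(\omega)}$. For a trigonometric polynomial this means that its coefficients are real. We use the Riesz lemma: a scalar filter that is nonnegative on $\mathbb R$ equals $bb^\#$ for a scalar filter $b$ of no larger degree (Daubechies 1992, Lemma 6.1.3).

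Let $K=-K\subset(-\pi,\pi)$ be a finite union of disjoint closed intervals, possibly points, with $0\in K$. Let $K(\rho)$ be its closed complex $\rho$-neighborhood. We assume that the neighborhoods of the different intervals are disjoint and lie in the strip $|\mathrm{Re}\,\omega|<\pi$.

For an integer $m\ge1$, call a vector-function $g$ *$m$-admissible* if it is analytic and conjugate symmetric on $K(\rho)$, satisfies $\|g\|\le e^m$ there, and satisfies $\|g\|\le1$ at the real points of $K(\rho)$. The next two lemmas are proved at the end of the Appendix.

LEMMA 1. *There are $\eta=\eta(K,\rho)\in(0,\rho/4)$ and, for each $\delta\in(0,1)$, a constant $C=C(K,\rho,\delta)$ with the following property. Let $g$ be $m$-admissible. Let $q(\omega)=\prod_{j=1}^d(e^{i\omega}-e^{i\omega_j})$ have real coefficients, where $1\le d\le m$ and $|\omega_j|\le\eta$, and set $w=qq^\#$. Then there is a vector filter $v$ of degree at most $Cm$ such that*

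$$\|v\|\le1\ \text{on }\mathbb R,\qquad \|v-g\|\le\delta^mw\ \text{on }K,\qquad (v-g)/w\ \text{is analytic on }K(\rho).$$

LEMMA 2. *Let $\delta\in(0,1)$, and let $g$ be scalar and $m$-admissible, with $|g|=1$ at real points. There is a $2\times2$ orthogonal filter $G$ of degree at most $C(K,\rho,\delta)m$ such that $\|G-\mathrm{diag}(g,\bar g)\|$ is at most $(\delta|\omega|)^m$ on $K$ and is $O(|\omega|^m)$ as real $\omega\to0$.*

PROOF OF THEOREM 1.

*Step 1. Refinement in the frequency domain.* For a $2\times2$ orthogonal filter $U$ define the refinement operator $S$ by

$$(Sx)_{2l}=x_l,\qquad (Sx)_{2l+1}=(Ux)_l .$$

Then $T=2^{-1/2}S$ is an isometry of $\ell_2(\mathbb Z)$. Write $\hat x(\xi)=\sum_lx_le^{-i\xi l}$. For $0<|\omega|<\pi$, the equation $2\xi\equiv\omega \pmod{2\pi}$ has a low and a high solution in $(-\pi,\pi)$:

$$\ell(\omega)=\omega/2,\qquad h(\omega)=\omega/2-\pi\,\mathrm{sgn}\,\omega .$$

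We represent $x$ by the vector-function $X(\omega)=\big(\hat x(\ell(\omega)),\hat x(h(\omega))\big)^T$. Set

$$Z(\theta)=\begin{pmatrix}e^{i\theta}&0\\0&e^{-i\theta}\end{pmatrix},\quad H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\quad R(\theta)=HZ(\theta)H=\begin{pmatrix}\cos\theta&i\sin\theta\\ i\sin\theta&\cos\theta\end{pmatrix}.$$

For $\xi=\ell(\omega)$ and $\xi=h(\omega)$, the sequence $e^{i\xi l}$ has the blocks $e^{i\omega k}(1,\pm e^{i\omega/2})^T$, respectively. Hence $U$ multiplies $X(\omega)$ by the matrix $M(\omega)$ determined by

$$U(\omega)=Z(-\omega/4)\,H\,M(\omega)\,H\,Z(\omega/4). \tag{A.1}$$

Further, $\widehat{Sx}(\xi)=\hat x(2\xi)+e^{-i\xi}\widehat{Ux}(2\xi)$. So the vector-function representing $Sx$ takes at the point $\xi$ the value

$$\Big(\hat x(\xi)+e^{-i\xi/2}\widehat{Ux}(\xi),\ \ \hat x(\xi)-e^{-i\xi/2}\widehat{Ux}(\xi)\Big)^T. \tag{A.2}$$

If $\xi=\ell(\omega)$, then $\hat x(\xi)$ and $\widehat{Ux}(\xi)$ are the first components of $X(\omega)$ and $M(\omega)X(\omega)$. If $\xi=h(\omega)$, they are the second components.

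Call a vector *pure* if its second component is zero. The vector (A.2) is pure whenever the relevant components of $MX$ and $DX$ agree, where

$$D(\omega)=\mathrm{diag}\big(e^{i\ell(\omega)/2},e^{ih(\omega)/2}\big).$$

*Step 2. A model and its approximation.* In the variable $t=|\omega|/\pi$ define

$$I_1=[0,.299]\cup[.351,.598]\cup[.702,.998],\qquad I_2=[.6,.7],\qquad I_3=[.3,.35].$$

Let $K=\{\omega:|\omega|/\pi\in I_1\cup I_2\cup I_3\}$. The five remaining intervals of $[0,1]$ are called *gaps*. On $K$ put

$$M_0=Z(\theta_1)R(-\theta_2)Z(\theta_3)R(\theta_2),$$

where the $\theta_i$ are odd functions, given for $\omega\ge0$ by

$$(\theta_1,\theta_2,\theta_3)=\begin{cases}(\omega/4,\ 0,\ 0),&t\in I_1,\\ (\pi/2-\omega/4,\ 0,\ 0),&t\in I_2,\\ (\pi/4,\ \pi/4-\omega/2,\ (\omega-\pi)/4),&t\in I_3.\end{cases}$$

On $I_1$ the matrix $M_0$ is diagonal, and its first entry agrees with that of $D$. On $I_2$ it is diagonal, and its second entry agrees with that of $D$. On $I_3$ we have $D=e^{i\theta_3}Z(\theta_1)$, and therefore

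$$M_0\,R(-\theta_2)e_1=D\,R(-\theta_2)e_1,\qquad e_1=(1,0)^T. \tag{A.3}$$

These facts are checked directly for $\omega>0$ and follow for $\omega<0$ by complex conjugation.

Let $U_0$ correspond to $M_0$ through (A.1). It is a product of copies of $H$ and six factors $Z(\theta)$, where each $\theta$ is odd and is linear on every interval of $K$. For a small fixed $\rho$, each $e^{i\theta}$ is $m$-admissible for all $m\ge1$. Apply Lemma 2, with $\delta/6$ in place of $\delta$, to each factor. We obtain an orthogonal filter $U$ with

$$\deg U\le C(\delta)m,\qquad \|U(\omega)-U_0(\omega)\|\le(\delta|\omega|)^m,\quad\omega\in K. \tag{A.4}$$

Extend $U_0$ by setting $U_0=U$ outside $K$. Then $U_0$ defines a unitary operator on $\ell_2(\mathbb Z)$. Let $T_0$ be the isometry built from $U_0$ as $T$ is built from $U$.

*Step 3. The model drives the spectrum to zero.* We claim that for every $x\in\ell_2(\mathbb Z)$ and $j\ge0$,

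$$\widehat{T_0^jx}(\xi)=0\quad\text{for almost all }\xi\in(-\pi,\pi)\text{ with }|\xi|>2^{15-j}\pi. \tag{A.5}$$

Only $j>15$ needs proof. Let $X_i$ represent $T_0^ix$. Take a point $\omega_j$ with $X_j(\omega_j)\ne0$, and define $\omega_{i-1}\equiv2\omega_i \pmod{2\pi}$. We disregard the countably many paths that meet $0$ or $\pi$. By (A.2), $X_i(\omega_i)$ is a linear function of $X_{i-1}(\omega_{i-1})$. Thus all the vectors along the path are nonzero.

Put $t_i=|\omega_i|/\pi$. Each step of the path is either an $\ell$-step, $t_{i+1}=t_i/2$, or an $h$-step, $t_{i+1}=1-t_i/2$. The following rules hold.

1. An $\ell$-step from $I_1$, or an $h$-step from $I_2$, produces a pure vector.
2. If the vector at $t_i\in I_1\cup I_2$ is pure, then the next step is an $\ell$-step.
3. An $\ell$-step from $I_2$, followed by either step, produces a pure vector.

Rule 1 follows from (A.2) and the agreement of the entries of $M_0$ and $D$. Rule 2 holds because $M_0$ is diagonal there, so an $h$-step would produce zero.

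For Rule 3, let the $\ell$-step arrive at $\omega>0$, so that $\omega/\pi\in I_3$. The first entry of $M_0(2\omega)$ is $e^{i(\pi-\omega)/2}$. By (A.2), the vector at $\omega$ is proportional to

$$(1+e^{2i\theta_2},\,1-e^{2i\theta_2})^T=2e^{i\theta_2}R(-\theta_2)e_1 .$$

The same holds for $\omega<0$ by conjugation. By (A.3), $M_0$ and $D$ agree on this vector, and Rule 3 follows.

Call the path *settled* at time $i$ if its vector is pure and $t_i\le1/4$. By Rules 1 and 2, a settled path makes only $\ell$-steps and remains settled. There are two ways to become settled.

(i) *The path makes an $\ell$-step from $t_i\in I_1$.* The new vector is pure, and $t_{i+1}\in I_1/2\subset I_1$. By Rules 2 and 1, the path is settled at time $i+2$.

(ii) *The path has $t_i\in I_2$.* An $h$-step gives a pure vector at a point of $[.65,.7]\subset I_2$. So the path makes an $\ell$-step from $I_2$ at time $i$ or $i+1$. By Rule 3, the following step gives a pure vector at a point of $[.15,.175]\cup[.825,.85]\subset I_1$. Rule 2 and case (i) show that the path is settled by time $i+5$.

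We show that (i) or (ii) occurs for some $i\le10$. Suppose not. Four consecutive $h$-steps map $[0,1]$ into $[.625,.6875]\subset I_2$. Hence the path makes an $\ell$-step from some $t_i$ with $1\le i\le4$. This point is not in $I_1\cup I_2$. It is not in $I_3$ either, since then $t_{i-1}\in I_2$. So it lies in a gap, within $.002$ of one of the numbers $.3,\ .35,\ .6,\ .7,\ 1$.

An $\ell$-step takes the gaps at $.6$ and $.7$ to the gaps at $.3$ and $.35$. Since the path must make $h$-steps while it is in $I_1$, all possible continuations appear in the following list. Unmarked arrows are $h$-steps.

$$\begin{aligned}
1&\xrightarrow{\ \ell\ }.5\to.75\to.625,\\
.3&\xrightarrow{\ \ell\ }.15\to.925\to.5375\to.73125\to.634375,\\
.3&\xrightarrow{\ h\ }.85\to.575\to.7125\to.64375,\\
.35&\xrightarrow{\ \ell\ }.175\to.9125\to.54375\to.728125\to.6359375,\\
.35&\xrightarrow{\ h\ }.825\to.5875\to.70625\to.646875 .
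\end{aligned}$$

Deviations from these values are halved at each step. Every intermediate entry lies in $I_1$, and every last entry lies in $I_2$, with a margin greater than $.004$. So the path reaches $I_2$ by time $i+6\le10$, a contradiction.

Thus the path is settled at time $15$. Consequently $X_j(\omega_j)$ is pure and $t_j\le2^{13-j}$, which proves (A.5).

*Step 4. A contraction estimate.* Put $\|x\|_m^2=\int_{-\pi}^{\pi}|\xi|^{2m}|\hat x(\xi)|^2d\xi$, and use the same symbol for the operator norm. Split $x=x'+x''$, where $\hat x'$ is the restriction of $\hat x$ to $|\xi|\le\pi/8$.

The part $x'$ is settled from the start. By (A.2), $\widehat{T_0x'}(\xi)=\sqrt2\,\hat x'(2\xi)$ for $|\xi|\le\pi/16$, and it vanishes elsewhere. Therefore $\|T_0^jx'\|_m=2^{-jm}\|x'\|_m$.

For the other part, $\|x''\|_0\le(8/\pi)^m\|x\|_m$. Since $T_0$ is an isometry, (A.5) gives $\|T_0^jx''\|_m\le2^{(18-j)m}\|x\|_m$. Hence

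$$\|T_0^j\|_m\le2^{(19-j)m},\qquad j\ge0. \tag{A.6}$$

Both $\xi=\ell(\omega)$ and $\xi=h(\omega)$ satisfy $|\omega|\le2|\xi|$. So (A.4) gives

$$\|(T-T_0)x\|_m\le\pi^m\|(U-U_0)x\|_0\le(2\pi\delta)^m\|x\|_m .$$

If $2\pi\delta\le1$, both $T$ and $T_0$ have norm at most $2^{19m}$. Telescoping yields

$$\|T^{21}\|_m\le4^{-m}+21\cdot2^{380m}(2\pi\delta)^m .$$

Fix an absolute $\delta$ for which the last term is at most $4^{-m}$ for all $m\ge1$. Then $\|T^{21}\|_m\le2^{-m}$.

Now choose $m=21(s+1)$, so that $\deg U\le Cs$ with an absolute $C$. Let $\Delta$ be the difference operator. Since $|e^{i\xi}-1|\le|\xi|$, every finitely supported $x$ satisfies

$$\|\Delta^mS^jx\|_\infty\le2^{j/2}\|T^jx\|_m\le C(x,s)\,2^{-(s+1/2)j}. \tag{A.7}$$

*Step 5. The biwavelet.* Take a compactly supported $\zeta\in C^s$ with $\zeta(0)=1$ and $\zeta(l)=0$ at the other integers, such that $\sum_lg(l)\zeta(t-l)=g(t)$ for polynomials $g$ of degree less than $m$. The autocorrelation of a Daubechies scaling function of high order will do. Set

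$$f_j(t)=\sum_l(S^jx)_l\,\zeta(2^jt-l).$$

The sequence $S^jx$ is the even subsequence of $S^{j+1}x$. So near any point, $f_{j+1}-f_j$ depends linearly on boundedly many consecutive entries of $S^{j+1}x$. It vanishes there when these entries come from a polynomial of degree less than $m$. Its derivatives of order at most $s$ are therefore bounded by a constant times $2^{js}\|\Delta^mS^{j+1}x\|_\infty$, which is $O(2^{-j/2})$ by (A.7).

Thus $f_j$ converges in $C^s$ to a function $f_x$, and

$$f_x(2^{-j}l)=(S^jx)_l,\qquad f_x(t)=f_{Sx}(2t). \tag{A.8}$$

The refinement from level $j$ to level $j+1$ extends the support by at most $(2\deg U+2)2^{-j}$ in the variable $t$. Hence $f_x$ vanishes at distances greater than $4\deg U+4$ from the support of $x$. Riemann sums give

$$\int f_xf_y=\lim_j2^{-j}\langle S^jx,S^jy\rangle=\langle x,y\rangle. \tag{A.9}$$

Define $\tilde S$ like $S$, with $-U$ in place of $U$. The operators $2^{-1/2}S$ and $2^{-1/2}\tilde S$ are isometries whose ranges are orthogonal complements of each other. With $\mathbf 1_l$ denoting the $l$th unit sequence, put

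$$\varphi_l=f_{\mathbf 1_l},\qquad\psi_l(t)=f_{\tilde S\mathbf 1_l}(2t).$$

By (A.8) and (A.9), the $\varphi_l$ and $\psi_l$ together form an orthonormal basis of the closed span of the functions $\varphi_l(2t)$. Since $U$ commutes with shifts by two, $\varphi_{l+2}(t)=\varphi_l(t-2)$, and similarly for $\psi_l$.

Near zero, $U_0$ multiplies the frequency $\xi$ by $e^{i\xi/2}$. By (A.4), $U$ maps the sequence $e^{i\xi l}$ to $e^{i\xi(l+1/2)}+O(\xi^m)$. Differentiating at $\xi=0$ shows that $U$ maps $g(l)$ to $g(l+1/2)$ for every polynomial $g$ of degree less than $m$. By (A.8) and locality, $\sum_lg(l)\varphi_l=g$ for these polynomials. In particular $\sum_l\varphi_l=1$. Thus the dyadic interpolants of a continuous compactly supported function converge to it uniformly and in $L_2$, which gives the required density.

It follows that

$$\Phi(t)=\sqrt2\,\big(\varphi_0(2t),\varphi_1(2t)\big)^T,\qquad\Psi(t)=\sqrt2\,\big(\psi_0(2t),\psi_1(2t)\big)^T$$

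is an orthonormal biwavelet satisfying (a). Part (b) is (A.8) with $j=0$. Theorem 1 is proved.

PROOF OF THEOREM 2. We use the following result, which is also proved below.

LEMMA 3. *Let $r\ge2$ and $m\ge1$. Let $u$ be a conjugate symmetric $\mathbb C^r$-valued function, analytic on $|\omega|\le1$, with $\|u\|\le e^m$ there and $\|u\|=1$ on $[-1,1]$. Then there is an orthogonal $r\times r$ filter of degree at most $Cm$ whose first column is $u+O(\omega^m)$. The filter and its inverse cost at most $Cm$ operations per observation. The constant $C$ is absolute.*

Let $e_\omega(t)=e^{i\omega t}$. Then $\Pi e_\omega(t)=\sum_ke^{i\omega k}F(\omega)^T\Phi(t-k)$. For real $\omega$, orthonormality shows that both $\int_0^1|\Pi e_\omega|^2$ and $\int_0^1\bar e_\omega\,\Pi e_\omega$ equal $\|F(\omega)\|^2$. This gives the known identity

$$1-\|F(\omega)\|^2=\int_0^1|e_\omega-\Pi e_\omega|^2 .$$

Expanding $e_\omega$ in powers of $\omega$, we see that $1-F^\#F$ has a zero of order exactly $2p$ at the origin. For an orthogonal filter $P$ we have $\|P\Gamma\|=1$, so (2.1) cannot hold with $m=2p+1$.

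The functions $F$ and $1-F^\#F$ are bounded by one on $\mathbb R$ and have exponential types at most $N$ and $2N$. By the Phragmén–Lindelöf theorem they are bounded by $e^{N|\omega|}$ and $e^{2N|\omega|}$. The Schwarz lemma on the disc $|\omega|\le p/N$ then gives

$$|1-F^\#F|\le(e/4)^{2p}<1/2\qquad\text{for }|\omega|\le p/(4N).$$

On this smaller disc, $\tilde F=F/(F^\#F)^{1/2}$ is analytic and $\|\tilde F\|\le e^{2p}$. Also $\tilde F=F+O(\omega^{2p})$.

Set $L=\lceil4N/p\rceil$. Apply Lemma 3 with $m=2p$ to $\tilde F(\omega/L)$ and to $\Gamma(\omega/L)$, and call the resulting filters $G_F$ and $G_\Gamma$. Then

$$P(\omega)=G_F(L\omega)\,G_\Gamma(L\omega)^{-1}$$

is an orthogonal filter satisfying (2.1) with $m=2p$. Its degree is at most $CpL\le C(4N+p)$. Replacing $\omega$ by $L\omega$ lengthens the delays but does not change the number of operations. Theorem 2 is proved.

PROOF OF THEOREM 3. The matrices $\mathcal M$ and $\mathcal P$ are orthogonal. Together with (3.1), this gives (a).

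For (b), let $W$ be the true coefficients of $f$, let $W_j$ be those of scale $j$, and put $\tau=\sigma n^{-1/2}$. Taylor's formula and the vanishing moments give $\|W_j\|^2\le C4^{-j\alpha}$. The prefilter is local and is exact on the Taylor polynomials of $f$. So each scaling coefficient at scale $J$ has bias $O(n^{-\alpha-1/2})$, and by orthogonality the total squared bias of $\tilde W$ is $O(n^{-2\alpha})$.

Consider a block $\tilde W_B=\mu+\tau z$, where $z$ is standard normal in $\mathbb R^d$. Let $\hat\mu$ be the block after shrinking by (5.2). Always $\|\hat\mu-\tilde W_B\|\le4\tau\sqrt d$, so $\|\hat\mu-\mu\|\le\tau(4\sqrt d+\|z\|)$. If $\|\mu\|\le2\tau\sqrt d$, then $\hat\mu=0$ unless $\|z\|^2>4d$. The chi-squared tail bound now yields

$$E\{\|\hat\mu-\mu\|^2\}\le C\big[\min(\|\mu\|^2,d\tau^2)+\tau^2e^{-d/2}\big]. \tag{A.10}$$

If $g_j$ belongs to the $j$th wavelet space, then $\|g_j^{(k)}\|\le C2^{jk}\|g_j\|$ for $k\le s$. For $1\le\nu<s$ and $j\le j'$, one integration by parts gives

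$$|\langle g_j^{(\nu)},g_{j'}^{(\nu)}\rangle|\le C\,2^{j-j'}\,2^{(j+j')\nu}\|g_j\|\,\|g_{j'}\|.$$

Hence $\|\sum_jg_j^{(\nu)}\|^2\le C\sum_j4^{j\nu}\|g_j\|^2$. For $\nu=0$ this is Parseval's identity.

By the choice of blocks, $\sum_j4^{j\nu}\sum_Be^{-d_B/2}$ is bounded. Summing (A.10), and adding the bias and the scales $j\ge J$, we bound the risk by

$$C\Big[\sum_{j\ge0}4^{j\nu}\min(4^{-j\alpha},2^j\tau^2)+\tau^2+n^{-2(\alpha-\nu)}\Big].$$

Split the sum at $2^j=\tau^{-2/(2\alpha+1)}$ and use $\tau\le1$. This gives (b). Theorem 3 is proved.

It remains to verify the lemmas.

PROOF OF LEMMA 1. We first find $\rho_1=\rho_1(K,\rho)>0$ such that, for each $\delta_1\in(0,1)$, some trigonometric polynomial $v_1$ of degree at most $C(K,\rho,\delta_1)m$ satisfies

$$\|v_1\|\le1+\delta_1^m\ \text{on }\mathbb R,\qquad\|v_1-g\|\le\delta_1^m\ \text{on }K(\rho_1). \tag{A.11}$$

We use the Bernstein–Walsh theorem (Walsh 1935, chs. IV and VII) in the following form. Let $\Omega$ be a neighborhood of a finite union of disjoint closed Jordan domains. Interpolation at Fekete points approximates every bounded analytic function $g$ on $\Omega$ by polynomials of degree $k$, with error at most $Ce^{-ck}\sup_\Omega|g|$ on these domains. The constants $C,c>0$ depend only on the sets. By linearity, the same constants serve for vector-functions of any dimension.

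In the variable $z=e^{i\omega}$, this gives polynomials $p_k$ with $\|p_k-g\|\le Ce^{m-ck}$ on $K(\rho/2)$. A polynomial of degree $k$ grows by a factor of at most $C^k$ from a fixed disc to the unit circle. So $\|p_k\|\le Ce^{m+Ck}$ for real $\omega$.

Let $\chi$ be the periodic convolution of the indicator of $K(\rho/4)\cap\mathbb R$ with the probability density proportional to $\cos^{2l}(\omega/2)$. It is a trigonometric polynomial of degree at most $l$. We have $0\le\chi\le1$ on $\mathbb R$, and $\chi\le Ce^{-cl}$ on $[-\pi,\pi]\setminus K(\rho/2)$. Since $|\cos((x+iy)/2)|^2=(\cos x+\cosh y)/2$, we also have $|1-\chi|\le Ce^{-cl}$ on $K(\rho_1)$ for a small fixed $\rho_1\le\rho/8$. Choose first $k$ and then $l$ to be large multiples of $m$. Then $v_1=\chi p_k$ satisfies (A.11).

Fix $\kappa\in(0,1/4)$ so that the disc $|z-1|\le4\kappa$ lies in the image of $K(\rho_1)$. Choose $\eta<\rho/4$ so that $|e^{i\omega}-1|\le\kappa$ for $|\omega|\le\eta$. Let $\tilde w(z)$ be the monic polynomial of degree $2d$ with zeros $e^{i\omega_j}$ and $e^{i\bar\omega_j}$. These are also the zeros of $w$, and $|\tilde w|\le2^mw$ on the unit circle.

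Let $v_2$ be the polynomial in $z$ of degree less than $2d$ that interpolates $g-v_1$ at these zeros, with multiplicities. Hermite's formula reads

$$(g-v_1-v_2)(z)=\frac{\tilde w(z)}{2\pi i}\oint_{|y-1|=4\kappa}\frac{(g-v_1)(y)}{\tilde w(y)(y-z)}\,dy .$$

The constants $C_1,C_2,C_3$ below depend only on $K$ and $\rho$, and not on $\delta_1$. The formula gives $\|g-v_1-v_2\|\le(C_1\delta_1)^m|\tilde w|$ on the disc $|z-1|\le2\kappa$. Together with (A.11) and polynomial growth, this yields $\|v_2\|\le(C_2\delta_1)^m$ on the unit circle. On the part of the circle outside that disc, $|\tilde w|\ge\kappa^{2m}$. Combining the two regions, we get

$$\|v_1+v_2\|\le1+\mu\ \text{on }\mathbb R,\qquad\|v_1+v_2-g\|\le\mu\ \text{on }K,\qquad\text{where }\mu=(C_3\delta_1)^mw .$$

Choose $\delta_1$ with $9C_3\delta_1\le\delta$. Since $w\le9^m$ on $\mathbb R$, we have $0\le\mu\le1$ there. Put $v_3=(1-\mu)(v_1+v_2)$. Then $\|v_3\|\le1-\mu^2\le1$ on $\mathbb R$, and $\|v_3-g\|\le2\mu\le\delta^mw$ on $K$. Also $(v_3-g)/w$ is analytic. These three properties persist for $v(\omega)=\big(v_3(\omega)+\overline{v_3(-\bar\omega)}\big)/2$, which has real coefficients. Lemma 1 is proved.

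PROOF OF LEMMA 2. Apply Lemma 1 with $q=(e^{i\omega}-1)^m$ and with $\delta^2/2$ in place of $\delta$. By the Riesz lemma, $1-|v|^2=|b|^2$ for a filter $b$. For real $\omega$ put

$$G=\begin{pmatrix}v&-\bar b\\ b&\bar v\end{pmatrix}.$$

This is an orthogonal filter, and

$$\|G-\mathrm{diag}(g,\bar g)\|^2=|v-g|^2+|b|^2=2\,\mathrm{Re}\,\big(\bar g(g-v)\big)\le2|v-g| .$$

Both assertions follow, because $w\le\omega^{2m}$ and $(v-g)/w$ is analytic. Lemma 2 is proved.

PROOF OF LEMMA 3. All constants here are absolute. The vector $u(0)$ is real, so after a constant reflection we may assume that $u(0)=e_1$. Write $u=(u_1,u')$ with $u_1$ scalar.

Take $\eta<1/4$ from Lemma 1 for $K=\{0\}$ and $\rho=1$. By Jensen's formula, $u_1$ has at most $m$ zeros $\omega_j$ in $|\omega|\le\eta$. They are symmetric under $\omega\mapsto-\bar\omega$, so $q_0=\prod_j(e^{i\omega}-e^{i\omega_j})$ has real coefficients.

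By the maximum principle, $|u_1/q_0|\le e^{Cm}$ on the unit disc. This function has modulus at least one at the origin and has no zeros in $|\omega|\le\eta$. Harnack's inequality gives

$$|u_1/q_0|\ge e^{-Cm},\qquad|\omega|\le\eta/2. \tag{A.12}$$

Apply Lemma 1 to $g=u'$ and $q=q_0(e^{i\omega}-1)^m$, with $2m$ in place of $m$ and $\delta=1/2$. For the resulting $v$, the difference

$$(1-v^\#v)-u_1u_1^\#=(u'-v)^\#u'+v^\#(u'-v)$$

is divisible by $qq^\#$. Hence $(1-v^\#v)/(q_0q_0^\#)$ is a nonnegative filter, and it equals $bb^\#$ by the Riesz lemma. The vector filter $y=(q_0b,v)$ has unit norm on $\mathbb R$ and degree at most $Cm$. It follows that $q_0b$, and then $b$, is bounded by $e^{Cm}$ on the unit disc.

Put $\gamma=q_0b/u_1$. By (A.12), it is analytic and bounded by $e^{Cm}$ on $|\omega|\le\eta/2$. Moreover $\gamma\gamma^\#=1+O(\omega^{2m})$. By the Schwarz lemma, $|\gamma\gamma^\#-1|\le1/2$ on a disc $|\omega|\le\rho_0$ of absolute radius. On that disc $e^{-Cm}\le|\gamma|\le e^{Cm}$.

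Changing the sign of $b$ if necessary, assume that $\gamma(0)=1$. Define $\theta=(\log\gamma-\log\gamma^\#)/(2i)$, with both logarithms vanishing at zero. This function is odd and real on the real line, and $|\mathrm{Im}\,\theta|\le Cm$ on the disc. We have obtained

$$y=(e^{i\theta}u_1,\,u')+O(\omega^m).$$

Next we complete $y$ to an orthogonal filter by the standard factorization (Vaidyanathan 1993). After a shift, write $y=\sum_{j=0}^dy_jz^j$ with $y_d\ne0$. If $d\ge1$, the unit norm implies $y_0\perp y_d$. Let $A$ be the orthogonal projection onto $y_d$. Then $(I-A+z^{-1}A)y$ is a unit polynomial vector of smaller degree. Iterating, we find an orthogonal filter $G_0$ with $G_0e_1=y$. It is a product of a shift, a reflection and at most $Cm$ factors $I-A+zA$ with $A$ of rank one.

It remains to remove the phase $\theta$. For each $c\in[-1,1]$, Lemma 2 with $K=\{0\}$ and $\rho=\rho_0$ gives an orthogonal filter of degree at most $Cm$ that equals $Z(c\theta)+O(\omega^m)$. For $j=1,\dots,r-1$, let the filter with $c=-(r-j)/r$ act on the coordinates $j$ and $j+1$. Apply these filters first for all odd $j$ and then for all even $j$. The resulting filter $G_1$ has degree at most $Cm$, and

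$$G_1=e^{i\theta/r}\,\mathrm{diag}(e^{-i\theta},1,\dots,1)+O(\omega^m).$$

Let $G_2$ be the filter with $c=-1/r$, acting on the first two coordinates. Then $G_2e_1=e^{-i\theta/r}e_1+O(\omega^m)$, and so

$$G_1G_0G_2\,e_1=u+O(\omega^m).$$

Each reflection and each rank-one factor costs $O(1)$ operations per observation. Each of the three layers of $2\times2$ filters costs $O(m)$. The same is true of their inverses. Lemma 3 is proved.
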